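# Estimation-Free Sampling without Asymptotics: Sharp Dimension-Free Rates for Particle Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation-free sampling spreads the training points uniformly by gradient descent on an attractive–repulsive energy, and then inverts the descent on a fresh point. Its theory needs infinitely many points, an infinitesimal step, and a repulsion exponent that grows with the dimension. *What does the finite algorithm do when the potential is fixed?* We answer this in all sufficiently high dimensions, for a class that contains the regularized potentials of the algorithm. After $k$ steps of constant size, noiseless gradient descent on $n$ points is within $O(1/k+1/n)$ of the **global minimum** of this non-convex energy, which is attained by the uniform law on a sphere. The rate is **independent of the dimension**, and both terms are sharp. It holds with probability $1-e^{-nd}$ for any bounded data set perturbed once at scale $\tau$, at the cost of a factor $\log(1/\tau)$. We also prove that the inverse map, fed with a uniform ball or a slightly thickened sphere, **fails to reproduce simple distributions**, however large the sample and whatever the stopping time.

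## 1 Introduction

Can plain gradient descent turn a finite data set into a uniform one, and how many steps does it need? Daneshmand and Soleymani [1] build a generative method, estimation-free sampling (EFS), on this operation. They analyze a mean-field limit in continuous time, with Coulomb exponent $s=d-2$. They leave the non-asymptotic behavior of gradient descent open, and they ask for potentials that do not blow up with the dimension $d$.

For a fixed exponent and large $d$, potential theory identifies the minimizer of the power-law energy as a uniform sphere [2]. This does not show that gradient descent reaches it. The objective is non-convex, and points that start in a hyperplane never leave it. On general smooth objectives, gradient descent from a random start can spend exponential time near saddle points [3].

We prove that this does not happen here. Outside a set of initial configurations of exponentially small volume, gradient descent reaches the global minimum at rate $1/k+1/n$. The result concerns the last iterate of the discrete algorithm, and it uses no symmetry of the data, no warm start and no noise along the trajectory. The proof exhibits a strong contraction in the radial directions. The same contraction defeats the backward step. A fixed potential therefore solves the optimization half of EFS at the optimal rate, but it does not make EFS a consistent sampler.

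## 2 Method

For $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, let $\mu_X$ be the empirical measure and $\bar x$ the mean. Given a potential $W$, set

$$E(\mu)=\iint W(x-y)\,d\mu(x)\,d\mu(y),\qquad e(X)=E(\mu_X)-\inf_\mu E(\mu),$$

where the infimum is over all probability measures. The objective $E_n$ of [1] omits the diagonal terms and satisfies $E_n(X)-\min E_n\le 2e(X)$. EFS has three steps.

*(1) Forward optimization.* Starting from the data $X^{(0)}$, iterate

$$x_i^{(k+1)}=x_i^{(k)}-\frac\gamma n\sum_{j=1}^n\nabla W\big(x_i^{(k)}-x_j^{(k)}\big).\tag{1}$$

Each step applies the map $x\mapsto x-\gamma\nabla(W*\mu_{X^{(k)}})(x)$ to the points. Let $\Phi_k:\mathbb R^d\to\mathbb R^d$ be the composition of the first $k$ maps.

*(2) Augmentation.* Draw a latent point $\bar x+r\theta$, with $\theta$ uniform on $\mathbb S^{d-1}$ and $r>0$ independent of $\theta$.

*(3) Backward optimization.* Output $Y=\Phi_k^{-1}(\bar x+r\theta)$. We take this inversion to be exact.

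**Potentials.** We call $W(x)=w(|x|^2/2)$ *admissible* if

$$w(u)=w(0)+\kappa u-\int_0^\infty(1-e^{-\lambda u})\,\beta(d\lambda),\qquad \kappa>0,\qquad w'(0)<0,$$

for a positive measure $\beta$ on $(0,\infty)$ with $\int(\lambda+\lambda^3)\,d\beta<\infty$. Thus $W$ combines quadratic attraction with a mixture of Gaussian repulsions. The potential of EFS,

$$W_\epsilon^{(s)}(x)=\frac{|x|^2}{2}+\frac{1}{s(|x|^2+\epsilon)^{s/2}},$$

is admissible for every $s>-2$ and $0<\epsilon<1$, with the usual logarithm at $s=0$. Indeed, $1-w'(u)=(2u+\epsilon)^{-1-s/2}$ is the Laplace transform of a multiple of a gamma density.

The function $w'$ is strictly increasing and has one zero. We rescale space so that $w'(1)=0$. Write $K(x)=W(x)-w(0)-\kappa|x|^2/2$ for the repulsive part, and $\sigma_R$ for the uniform law on the centered sphere of radius $R$. The energy error controls the maximum mean discrepancy (MMD) to a sphere.

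**Proposition 1.** *For large $d$ there is $R=1+O(d^{-1/2})$ such that every centered probability measure $\mu$ with finite second moment satisfies*

$$E(\mu)-E(\sigma_R)\ \ge\ \mathrm{MMD}^2(\mu,\sigma_R):=\iint K(x-y)\,d(\mu-\sigma_R)(x)\,d(\mu-\sigma_R)(y).$$

*The right side is positive unless $\mu=\sigma_R$.*

## 3 Theory

Throughout, $W$ is admissible and $B_r$ is the open ball of radius $r$ in $\mathbb R^d$. Proofs are in the Appendix.

### 3.1 Forward Transport in Finitely Many Steps

Some initial configurations never approach the sphere. The main theorem bounds the volume of all those on which descent is slow.

**Theorem 2.** *There are $d_0,\gamma_0,C>0$, depending only on $W$, with the following property. Let $d\ge d_0$, $n\ge2$, $0<\gamma\le\gamma_0$ and $\Lambda\ge1$. There is a set $\mathcal N$ with $\mathrm{vol}(\mathcal N)\le \mathrm{vol}(B_{e^{-\Lambda}})^n$ such that every $X^{(0)}\in(B_{e^\Lambda})^n\setminus\mathcal N$ satisfies*

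$$e(X^{(k)})\le C\Big(\frac{\Lambda}{\gamma k}+\frac1n\Big)\qquad\text{for all }k\ge C\Lambda/\gamma .\tag{2}$$

**Corollary 3.** *Let $0<\tau\le1\le A$. Suppose the initial points are independent, and each has a density supported in $B_A$ and bounded by $1/\mathrm{vol}(B_\tau)$. Then (2) holds with $\Lambda=1+\log(A/\tau)$, with probability at least $1-e^{-nd}$.*

Indeed, $e^\Lambda>A$ and $e^{-\Lambda}\le\tau/e$, so $\mathcal N$ has probability at most $e^{-nd}$.

The corollary covers i.i.d. samples from any bounded, compactly supported density. It also covers worst-case data, such as repeated points or points on a curve, after each point is moved uniformly within distance $\tau$. Data of dimension below $d_0$ can first be padded with zeros. By Proposition 1, the centered iterates are within $O(\sqrt{\Lambda/(\gamma k)}+n^{-1/2})$ of the uniform sphere in MMD.

We note two further consequences.

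- *Mean-field limit.* Since $\nabla W$ is Lipschitz, we may let $\gamma\to0$ and $n\to\infty$ at fixed $t=\gamma k$ [4]. For initial densities as in Corollary 3, the Wasserstein gradient flow then satisfies $E(\mu_t)-E(\sigma_R)\le C\Lambda/t$ for $t>C\Lambda$.
- *Linear cost.* Split the data into groups of size $m$, run (1) on each group, and recenter each group. The energy is convex on centered measures, so the pooled points have expected error $O(\Lambda/(\gamma k)+1/m)$. A step costs $O(nmd)$ operations instead of $O(n^2d)$.

No dimension-free bound can improve either term in (2), or the logarithm in Corollary 3.

**Theorem 4.** *There are $c,C>0$, depending only on $W$, such that:*

*(a) Every configuration satisfies $e(X)\ge c/n-C/d$.*

*(b) Let $m\ge2$ divide $n$, and let $\tau\le c$, $\gamma\le\gamma_0$ and $\gamma k\le cm\log(1/\tau)$. Take $n/m$ copies of each of $m$ orthonormal vectors, and perturb each point independently and uniformly in $B_\tau$. Then $e(X^{(k)})\ge c/m$ with probability tending to one as $d\to\infty$.*

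At the last step allowed in (b), the lower bound has order $\log(1/\tau)/(\gamma k)$.

**Idea of the proof.** Gradient descent is injective and maps into a bounded region. It can therefore expand volume strongly only on a small set. We show that volume expands as long as the energy error exceeds $O(1/d+1/n)$.

This alone cannot identify the limit, because a hypercube and a lower-dimensional sphere also have error $O(1/d)$. Below that level the $n$ radii contract, and the contraction hides any further expansion. We therefore record the radius of each point once, when it arrives near the sphere, and follow only its direction afterwards. An invariant cone shows that this record still determines the initial configuration. Rotation invariance shows that its log-Jacobian grows at least like $nd\,\gamma\sum_k\big(c\,e(X^{(k)})-C/n\big)$. The volume argument then applies a second time.

### 3.2 Backward Transport with a Fixed Potential

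Uniformity of the forward iterates does not make the inverse map a good sampler. Assume that the latent radius $r$ has a density bounded by $d^2$. This includes a uniform ball of any radius at least $1/d$, and any sphere whose radius is randomized over an interval of length $d^{-2}$.

**Theorem 5.** *Fix $\Lambda\ge1$ and $0<\eta<1$. There are $d_1=d_1(W,\Lambda,\eta)$ and $n_0=n_0(W)$ with the following property. Let $d\ge d_1$, $n\ge n_0$, $\gamma\le\gamma_0$ and $X^{(0)}\in(B_{e^\Lambda})^n\setminus\mathcal N$, with $\mathcal N$ the set constructed for Theorem 2. For every $k\ge0$ and every $1$-Lipschitz $f:\mathbb R^d\to\mathbb R^2$, there is a set $U\subset\mathbb R^2$ of area at most $\eta$ such that*

$$\mathbb P\big(Y\in B_{e^\Lambda},\ f(Y)\notin U\big)\le\eta .$$

For example, let the data law be uniform on the product of $[0,1]^2$ and the unit ball of $\mathbb R^{d-2}$. Corollary 3 applies with $A=2$ and $\tau=1$. If $f$ returns the first two coordinates, the displayed event has probability at least $1-\eta$ under the data law. Hence, with probability at least $1-e^{-nd}$ over the training set, the generated law is at total variation distance at least $1-2\eta$ from the data law for all $k$ simultaneously. More data does not help.

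This does not contradict the backward theorem of [1], which takes $s=d-2$ and draws the latent point from the exact mean-field law.

## 4 Related works

**Minimizers and their stability.** Frank and Matzke [2] prove that spheres minimize power-law energies in a large range of exponents. Carrillo and Shu [5] and Davies, Lim and McCann [6] combine rotations with linear convexity to prove that local minimizers are radial. We use the same two ingredients along a trajectory. The dynamical results for spheres in this literature are local. They include asymptotic stability under radial perturbations [7] and Lyapunov stability [6]. The latter paper also exhibits non-minimizing steady states arbitrarily close to a circle. These works treat $\epsilon=0$, which our theorem does not.

**Entropy methods without noise.** The closest work is by Lin and Rigollet [8]. For spectrally nonnegative kernels on a closed manifold, they show that entropy decreases along the mean-field flow, and deduce an $o(1/t)$ energy error. Lemma 8(a) is the analogue of their identity. In our setting the points are not constrained to the sphere, the limit is singular, and entropy diverges as the flow approaches it.

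We borrow the use of the joint volume of all $n$ particles from the analysis of Stein variational gradient descent by Banerjee, Balasubramanian and Ghosal [9]; see also [10]. There the target has a density and the guarantees concern time averages. For Sobolev discrepancies on the torus, Chizat et al. [11] prove global rates in the Coulomb case and local rates for smoother kernels. Lee and Ghosal [12] give uniform-in-time particle approximations in the Coulomb case.

**Particle gradient descent.** The global optimality theorem of Chizat and Bach [13] assumes that the mean-field flow converges. The non-asymptotic rates of [14] require displacement convexity. Almost-sure avoidance of strict saddles [15] carries no polynomial rate in general [3]. We know of no earlier polynomial global guarantee for (1) in the sphere regime. Corollary 3 is a smoothed analysis in the sense of Spielman and Teng [16].

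**Dynamics and concentration.** Invariant cones and volume estimates along expanding directions are classical tools of hyperbolic dynamics [17, 18]. Concentration of measure is known to limit generators with small Lipschitz constant [19]. Theorem 5 uses this idea in a setting where the Lipschitz constant is unbounded in $k$.

## 5 Future works

**Optimization.** Our constants are not optimized, and $d_0$ deteriorates rapidly as $\epsilon\to0$. We make no claim about the parameter values in the experiments of [1]. We do not know whether (2) extends to small dimensions.

**Potential theory.** Our cone estimate needs a bounded Hessian. For singular repulsion, a small cluster could destroy the cone while carrying almost no energy.

**Generative models.** Theorem 5 does not cover a latent sphere of exactly prescribed radius, or latent points obtained by interpolation. Its proof suggests that a consistent variant must either prevent the radial contraction or let the latent radius depend on the direction.

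# Appendix

## A Preliminaries

**Notations.** We write $x=r\theta$, $P=\mathrm{Id}-\theta\theta^\top$, $\alpha=w''(1)>0$, $\varphi_\mu=W*\mu$ and $\varphi_X=\varphi_{\mu_X}$. Inside integrals, $u=|x-y|^2/2$. Configurations carry the norm $\|\xi\|^2=\frac1n\sum_i|\xi_i|^2$, and we keep the factor $1/n$ when summing over a subset of indices. For linear maps, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

We choose a small $h>0$, then a small $\delta\le h^2$, and then large $d_0,n_0$ and a small $\gamma_0$. All of them ultimately depend only on $W$. In the proofs, $c$, $C$ and $O(\cdot)$ depend on $W$ but not on these choices. A subscript, as in $C_h$, marks such a dependence.

**The descent map.** The functions $w',w'',w'''$ and $uw''(u)$ are bounded, and $\nabla^2W=w'\,\mathrm{Id}+w''xx^\top$. Fix $L\ge1$ with $|w'|+2uw''\le L$, so that $\|\nabla^2W\|\le L$.

Write (1) as $G(X)=X+\gamma V$, with $v_i=-\nabla\varphi_X(x_i)$. Its derivative is $J=\mathrm{Id}-\gamma\mathcal H$, where

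$$\mathcal H=\mathrm{diag}(H_i)+\mathcal B,\qquad H_i=\nabla^2\varphi_X(x_i),\qquad \mathcal B_{ij}=-\tfrac1n\nabla^2W(x_i-x_j).$$

The matrix $\mathcal H$ is symmetric, with $\|\mathcal H\|\le2L$, $\|\mathcal B\|_F^2\le L^2d$ and $\|\mathcal B_{ii}\|\le L/n$. For $\gamma\le1/(4L)$, the maps $G$ and $\Phi_k$ are diffeomorphisms, $G$ preserves $\bar x$, and

$$\det J\ge e^{-4L\gamma nd},\qquad e(G(X))\le e(X)-\gamma\|V\|^2.\tag{3}$$

We also use that, for symmetric $M$ with $\|M\|\le1/2$,

$$\log\det(\mathrm{Id}-M)\ge-\operatorname{tr}M-\|M\|_F^2.\tag{4}$$

**Lemma 6 (confinement).** *There is $\rho=\rho(W)\ge3$ such that:*

*(a) If the initial points and $x$ lie in $B_{e^\Lambda}$, then $|\Phi_k(x)-\bar x|<\rho-1$ whenever $\gamma k\ge C\Lambda$.*

*(b) If $\mu$ is centered and supported in $B_\rho$, then $x\cdot\nabla\varphi_\mu(x)>0$ for $|x|\ge\rho$.*

*Proof.* Since $w'(u)\to\kappa$, we have $|\nabla K(z)|\le\kappa|z|/8+C_0$. Take $\rho=3+4C_0/\kappa$. Let $R_k$ be the largest distance from $\bar x$ among the current points and $\Phi_k(x)$. From $\nabla\varphi_X(y)=\kappa(y-\bar x)+\nabla K*\mu_X(y)$ we get

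$$R_{k+1}\le(1-3\kappa\gamma/4)R_k+\gamma C_0,\tag{5}$$

which proves (a). In (b), $|\nabla\varphi_\mu(x)-\kappa x|\le\kappa|x|/4+C_0\le\kappa|x|/2$. ∎

**Spread measures.** Call a probability measure $\mu$ *spread* if it is supported in $B_\rho$ and

$$\int(|x|^2-1)^2d\mu+\iint(x\cdot y)^2d\mu\, d\mu<\delta^4.$$

A configuration is spread if its empirical measure is. The second term equals $\|\Sigma\|_F^2$, where $\Sigma=\int yy^\top d\mu$. Hence, for every vector $z$,

$$\int(z\cdot y)^2d\mu(y)\le\delta^2|z|^2.\tag{6}$$

We call $B_h$ the *core* and $\{x:\,||x|-1|<h\}$ the *shell*. Put $u_x=(|x|^2+1)/2$ and $\varphi_*(x)=w(u_x)$.

**Lemma 7.** *Let $\mu$ be spread.*

*(a) For $x\in B_\rho$,*

$$\|u-u_x\|_{L^2(\mu(dy))}+|\nabla(\varphi_\mu-\varphi_*)(x)|+\|\nabla^2(\varphi_\mu-\varphi_*)(x)\|\le C\delta.$$

*In particular, $\nabla^2\varphi_\mu\le-c\,\mathrm{Id}$ on the core and $|\nabla\varphi_\mu|\le Ch$ on the shell.*

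*(b) The map $x\mapsto x-\gamma\nabla\varphi_\mu(x)$ sends each of $B_\rho$, $B_\rho\setminus B_h$ and the shell into itself. There is $t_h\ge1$ such that any composition of $N=\lceil t_h/\gamma\rceil$ such maps sends $B_\rho\setminus B_h$ into the shell.*

*(c) If $\mu$ is rotation invariant, then $\varphi_\mu$ has exactly one critical radius $r_0>0$. It lies in the shell and minimizes $\varphi_\mu$ globally. Moreover, $\partial_r^2\varphi_\mu\ge\alpha/2$ on the shell.*

*Proof.* (a) We have $u-u_x=(|y|^2-1)/2-x\cdot y$, which gives the first bound. Insert it into the formulas for $\nabla W$ and $\nabla^2W$. By (6), the mean of $\mu$ has norm at most $\delta$, and $\|\Sigma\|\le\delta^2$. Up to $O(\delta)$, what remains is $\nabla\varphi_*=w'(u_x)x$ and $\nabla^2\varphi_*=w'(u_x)\mathrm{Id}+w''(u_x)xx^\top$.

(b) The new radius is $g(r)+O(\gamma\delta)$, where $g(r)=r-\gamma r\,w'((r^2+1)/2)$ is increasing on $[0,\rho]$. We have $g(r)-r\ge c\gamma h$ on $[h,1-h]$, and $g(r)-r\le-c\gamma h$ on $[1+h,\rho]$. These drifts dominate the error, since $\delta\le h^2$. Evaluating at $h$, $1\pm h$ and $\rho$ gives the invariance and shows that no step jumps over the shell. We may take $t_h=C/h$.

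(c) The radial derivative is negative on $(0,1-h]$ by (a), using concavity in the core. It is positive on $[1+h,\infty)$ by (a) and Lemma 6(b). On the shell, $\partial_r^2\varphi_\mu=\alpha+O(h)$. ∎

**Fourier representation.** The rotation-invariant measure $\pi=\int N(0,\lambda\,\mathrm{Id})\,\beta(d\lambda)$ satisfies

$$K(z)=-\int(1-\cos\omega\cdot z)\,d\pi(\omega),\qquad \int\big[(\omega\cdot\theta)^2+(\omega\cdot\theta)^4\big]d\pi\le C$$

for all unit vectors $\theta$, with $C$ independent of $d$. Write $\hat\mu(\omega)=\int e^{i\omega\cdot x}d\mu$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. Expanding the quadratic energy gives

$$E(\mu')=E(\mu)+2\int\varphi_\mu\,d(\mu'-\mu)+\|\hat\mu'-\hat\mu\|_\pi^2-\kappa\Big|\int x\,d(\mu'-\mu)\Big|^2.\tag{7}$$

**Rotations.** Let $O_\iota$ run over the standard generators of rotations in the coordinate planes, and put $\partial_\iota f(x)=O_\iota x\cdot\nabla f(x)$. Then $\Delta_S=\sum_\iota\partial_\iota^2$ is the Laplacian in the variable $\theta$, and

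$$\sum_\iota(O_\iota x)(O_\iota x)^\top=r^2P,\qquad\sum_\iota|O_\iota x|^2=(d-1)r^2.\tag{8}$$

Let $\mu$ be spread, with mean $\bar x$. Its rotation average $\tilde\mu$ is also spread, because averaging replaces $\Sigma$ by $(\operatorname{tr}\Sigma/d)\mathrm{Id}$. Put

$$\nu=\mu-\tilde\mu,\qquad\psi=K*\nu,\qquad \mathcal D=\sum_\iota\|\partial_\iota\hat\mu\|_\pi^2.$$

Then

$$\varphi_\mu(x)=\varphi_{\tilde\mu}(x)+\psi(x)-\kappa\,\bar x\cdot x.\tag{9}$$

**Lemma 8.** *If $\mu$ is spread and $|\bar x|^2\le1/n$, then:*

*(a) $\|\hat\nu\|_\pi^2\le\mathcal D/(d-1)$ and $\int\Delta_S\varphi_\mu\,d\mu\le-\mathcal D+\kappa d/n$.*

*(b) At every point, $\|\nabla^2\psi\|^2\le C\mathcal D/d$ and $\sum_\iota|\nabla\partial_\iota\varphi_\mu|^2\le C(\mathcal D+d/n)$.*

*(c) $\int_{\mathrm{shell}}(\partial_r\psi)^2d\mu\le C\delta^2\mathcal D/d$.*

*Proof.* (a) The first claim is the Poincaré inequality on each sphere $|\omega|=\mathrm{const}$. Next,

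$$\psi(x)=\int\mathrm{Re}\big(e^{-i\omega\cdot x}\hat\nu(\omega)\big)\,d\pi.$$

By rotation invariance of $\pi$, applying $\partial_\iota$ to $\psi$ amounts to applying it to $\hat\nu$, and $\partial_\iota\hat\nu=\partial_\iota\hat\mu$. The real integrands for $\psi$, $\partial_\iota\psi$ and $\Delta_S\psi$ are $O(|\omega|^2)$, hence integrable. Integration by parts on spheres gives $\int\Delta_S\psi\,d\mu=-\mathcal D$. The linear term in (9) contributes $\kappa(d-1)|\bar x|^2$.

(b) Cauchy–Schwarz, applied to derivatives in a fixed unit direction, gives $\|\nabla^2\psi\|\le C\|\hat\nu\|_\pi$ and $|\nabla\partial_\iota\psi|\le C\|\partial_\iota\hat\mu\|_\pi$. The linear term is handled by (8).

(c) Regard $L^2(\pi)$ as a real Hilbert space, and put $f_x(\omega)=\partial_re^{i\omega\cdot r\theta}$. Averaging over rotations is an orthogonal projection that annihilates $\hat\nu$. Hence $\partial_r\psi(x)=\langle\hat\nu,f_x^\circ\rangle$, where $f_x^\circ$ is $f_x$ minus its average.

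For $x=r\theta$ and $y=r'\theta'$ in the shell,

$$\langle f_x,f_y\rangle=\partial_r\partial_{r'}K(r\theta-r'\theta').$$

This is a function of $(r,r',\theta\cdot\theta')$, and it is $C$-Lipschitz in the last variable because $w\in C^3$. Subtracting its average over $\theta'$ gives $\langle f^\circ_x,f^\circ_y\rangle$. Therefore $|\langle f^\circ_x,f^\circ_y\rangle|\le C(|\theta\cdot\theta'|+d^{-1/2})$. Bounding the operator norm by the Hilbert–Schmidt norm,

$$\int_{\mathrm{shell}}\langle\hat\nu,f_x^\circ\rangle^2d\mu\le\|\hat\nu\|_\pi^2\Big(\iint_{\mathrm{shell}^2}\langle f_x^\circ,f_y^\circ\rangle^2d\mu\,d\mu\Big)^{1/2}\le C(\delta^2+d^{-1/2})\|\hat\nu\|_\pi^2 .$$

Take $d_0\ge\delta^{-4}$ and use (a). ∎

## B Proof of Theorem 2

If $n<n_0$, Lemma 6 gives $e(X^{(k)})\le C\le Cn_0/n$ for $\gamma k\ge C\Lambda$. We therefore assume $n\ge n_0$.

### Step I. Most configurations become spread

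**Lemma 9.** *There are $k_1\le C_\delta\Lambda/\gamma$ and a set $\mathcal N_1$ of volume at most $e^{-2nd\Lambda}\mathrm{vol}(B_1)^n$ with the following property. Let $X^{(0)}\in(B_{e^\Lambda})^n\setminus\mathcal N_1$, and place the origin within $n^{-1/2}$ of $\bar x$. Then $X^{(k)}$ is spread for all $k\ge k_1$.*

*Proof.* Lemma 6(a) applies from some step $k_0\le C\Lambda/\gamma$ on. After that step, $u\le2\rho^2$ for all pairs. In this range, the quantities $w(u)-w(1)$, $(u-1)w'(u)$ and $w'(u)^2$ are all comparable to $(u-1)^2$.

We have $\Delta W\le dw'+L$ and $\|\nabla^2W\|_F^2\le2d(w')^2+2L^2$. With integrals taken against $\mu_X\otimes\mu_X$, inequality (4) gives

$$\frac{\log\det J}{nd}\ge-\gamma\iint w'-C\gamma^2\iint (w')^2-C\gamma\Big(\frac1d+\frac1n\Big).$$

The quantity $m_k=\frac12\|X^{(k)}-\bar x\|^2$ satisfies

$$m_{k+1}-m_k=-\gamma\iint uw'+\frac{\gamma^2}2\|V\|^2\le-\gamma\iint uw'+C\gamma^2\iint (w')^2 .$$

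Subtracting, we obtain for small $\gamma$ and $k\ge k_0$

$$\frac{\log\det J}{nd}\ge m_{k+1}-m_k+c\gamma\big(E(\mu_{X^{(k)}})-w(1)\big)-C\gamma\Big(\frac1d+\frac1n\Big).$$

Let $\mathcal N_1$ be the set of initial configurations with $E(\mu_{X^{(k_1)}})-w(1)>\delta^5$. On this set, (3) and the last display give, for large $d_0$ and $n_0$,

$$\log\det DG^{k_1}\ge nd\big(c\delta^5\gamma(k_1-k_0)-C\Lambda\big).$$

The injective map $G^{k_1}$ sends $\mathcal N_1$ into $(B_{\rho+e^\Lambda})^n$. Taking $\gamma k_1$ to be a large multiple of $\Lambda$ gives the volume bound.

Outside $\mathcal N_1$, monotonicity of the energy gives $\iint(u-1)^2\le C\delta^5$ for all $k\ge k_1$. With $g(x)=(|x|^2-1)/2$ we have $u-1=g(x)+g(y)-x\cdot y$. Thus

$$\iint(u-1)^2\ge2\int g^2+\iint(x\cdot y)^2-C|\bar x|.$$

The configuration is spread as soon as $C(\delta^5+n_0^{-1/2})<\delta^4$. ∎

### Step II. An invariant cone

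In Steps II–IV we restart the clock. Let $\mathcal K$ be the set of configurations with $|\bar x|^2\le1/n$ whose entire forward orbit is spread. Fix a horizon $T\in\mathbb N$.

Each $X\in\mathcal K$ has a *schedule* $(k_1^*,\dots,k_n^*)$, defined as follows. If $x_i$ starts in the shell, set $k_i^*=0$. Otherwise set $k_i^*=(j+2)N$, where $j\ge0$ is the least integer such that $|x_i^{((j+1)N)}|\ge h$ or $jN\ge T$. At a step $k\le T$, we call point $i$

- *waiting* if $k<k_i^*-2N$;
- *moving* if $k_i^*-2N\le k<k_i^*$;
- *settled* if $k\ge k_i^*$.

By Lemma 7(b), waiting points lie in the core and settled points lie in the shell. Point $i$ waits for at least $k_i^*-3N$ of the steps before $T$. Since $X$ is spread, the fraction of unsettled points is always at most $\delta^4/h^2\le\delta^2$.

Fix a schedule that occurs. At step $k$, let $\mathcal I$ be the set of settled indices, and give point $i$ the weight

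$$\chi_i=\exp\big(-2L\gamma\min\{2N,(k_i^*-k)_+\}\big)\in[\chi_*,1],\qquad\chi_*=e^{-4L(t_h+1)}.$$

The weight grows while the point is moving and equals one once it is settled. We require $\delta\le h\chi_*$.

For two configurations $X,X'$, put

$$\xi=X-X',\qquad q_i=\tfrac12(|x_i|^2-|x_i'|^2),\qquad a=\|(q_i)_{i\in\mathcal I}\|,\qquad b=\|(\chi_i\xi_i)_i\|.$$

Let $a^+,b^+$ be the same quantities for $G(X),G(X')$, computed with the same set $\mathcal I$ and the weights of step $k+1$.

**Lemma 10.** *Suppose that $X$ and $X'$ are spread, with waiting points in the core and settled points in the shell. Then*

$$a\le b/200\ \Longrightarrow\ a^+\le b^+/200\ \text{ and }\ b^+\ge(1-\alpha\gamma/60)\,b,\tag{10}$$

$$a\ge b/200\ \Longrightarrow\ a^+\le(1-\alpha\gamma/2)\,a.\tag{11}$$

*The same implications hold for two points $x,x'$ of the shell moved by a single map from Lemma 7(b), with $a=\frac12\big||x|^2-|x'|^2\big|$ and $b=|x-x'|$.*

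*Proof.* Note that $\delta\|\xi\|\le hb$ and $a\le2b$. Write

$$v_i-v_i'=-\big[\nabla\varphi_X(x_i)-\nabla\varphi_X(x_i')\big]-f_i,\qquad f_i=\nabla\varphi_X(x_i')-\nabla\varphi_{X'}(x_i').$$

*Settled points.* By Lemma 7(a), the bracket equals $\alpha q_ix_i'+O(h|\xi_i|)$. The unsettled indices $j$ contribute at most $L\delta\|\xi\|\le Lhb$ to $f_i$.

For $j\in\mathcal I$, put $u_{ij}=\frac12|x_i'-x_j|^2$ and $u'_{ij}=\frac12|x_i'-x_j'|^2$. Then

$$\nabla W(x_i'-x_j)-\nabla W(x_i'-x_j')=g_{ij}\,(x_i'-x_j)-w'(u'_{ij})\,\xi_j,$$

where

$$g_{ij}=w'(u_{ij})-w'(u'_{ij})=\big(\alpha+O(|u_{ij}-1|+|u'_{ij}-1|)\big)(q_j-x_i'\cdot\xi_j).$$

By Lemma 7(a), both $u_{ij}-1$ and $u'_{ij}-1$ have root mean square $O(h)$ in $j$. By (6), $|\frac1n\sum_{j\in\mathcal I}g_{ij}x_j|\le C\delta b$. Cauchy–Schwarz therefore gives

$$f_i=\alpha(\bar q-x_i'\cdot\bar\xi)\,x_i'+O(hb),\qquad\bar q=\frac1n\sum_{j\in\mathcal I}q_j,\qquad\bar\xi=\frac1n\sum_{j\in\mathcal I}\xi_j.$$

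By (6) again, $x_i'\cdot\bar\xi$ has root mean square at most $\delta b$ in $i$. Hence, in the norm over $\mathcal I$,

$$v_i-v_i'=-\alpha(q_i+\bar q)\,x_i'+O(hb).\tag{12}$$

Since $|v_i|,|v_i'|\le Ch$ on the shell, in the same norm

$$\begin{aligned}q_i^+&=q_i+\gamma x_i'\cdot(v_i-v_i')+\gamma\,\xi_i\cdot v_i+\tfrac{\gamma^2}2\big(|v_i|^2-|v_i'|^2\big)\\&=q_i-\alpha\gamma(q_i+\bar q)+O(\gamma hb).\end{aligned}$$

The linear map in the last line is symmetric, with spectrum in $[1-2\alpha\gamma,1-\alpha\gamma]$. Thus

$$a^+\le(1-\alpha\gamma)a+C\gamma hb.\tag{13}$$

*Unsettled points.* We claim that $\chi_i^+|\xi_i^+|\ge\chi_i|\xi_i|-\gamma|f_i|$. For a waiting point, this follows from concavity of $\varphi_X$ on the core. For a moving point, it follows from $e^{2L\gamma}(1-L\gamma)\ge1$.

Since $|f_i|\le L\|\xi\|$, the norm of $(f_i)$ over the unsettled indices is at most $L\delta\|\xi\|\le Lhb$. Together with (12), this gives

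$$b^+\ge b-3\alpha\gamma a-C\gamma hb.\tag{14}$$

When $Ch\le\alpha/600$, inequalities (13) and (14) imply (10) and (11). For two points moved by a single map, the same computation applies without the terms $f_i$ and $\bar q$. ∎

The hypotheses of Lemma 10 are open conditions. Differentiating (13) and (14), we see that (10) and (11) also hold for tangent vectors $\xi$, with $q_i=x_i\cdot\xi_i$ and $\xi^+=J\xi$.

### Step III. The energy error forces angular expansion

Fix a step $k<T$ on an orbit in $\mathcal K$. Let $\Pi$ be the orthogonal projection that acts as $P_i$ on settled points and as the identity on the others. Put $Q=\mathrm{Id}-\Pi$. Let $p$ and $p'$ be the fractions of waiting and moving points, and define

$$F^2=\|Q\mathcal H\Pi\|_F^2+n\|V\|^2,\qquad\ell=(d-1)\sum_{i\in\mathcal I}\log\frac{|x_i+\gamma v_i|}{|x_i|}.$$

**Lemma 11.** *Let $M\ge1$. If $d_0$ is large enough in terms of $M$, then*

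$$-\gamma\operatorname{tr}(\Pi\mathcal H)-2\gamma^2\|\Pi\mathcal H\Pi\|_F^2-M\gamma F^2\ \ge\ \ell+c\gamma nd\,\big(e(X)+p\big)-CM\gamma nd\Big(\|V\|^2+p'+\frac1n\Big).$$

*Proof.* Take $\mu=\mu_X$ and $\varphi=\varphi_X$. Let $r_0$ be the minimizing radius of $\varphi_{\tilde\mu}$, and put $Z=\|(r_i-r_0)_{i\in\mathcal I}\|$. By Lemma 7(c), $|r_i-r_0|\le C|\partial_r\varphi_{\tilde\mu}(x_i)|$ for $i\in\mathcal I$. Hence (9) and Lemma 8(c) give

$$Z^2\le C\big(\|V\|^2+1/n+\delta^2\mathcal D/d\big).\tag{15}$$

*The energy error.* Apply (7) around $\tilde\mu$, once to $\mu$ and once to an arbitrary centered competitor. Since $\int\varphi_{\tilde\mu}\,d\nu=0$, this gives

$$e(X)\le\|\hat\nu\|_\pi^2+2\int(\varphi_{\tilde\mu}-\min\varphi_{\tilde\mu})\,d\mu\le C\big(\mathcal D/d+Z^2+p+p'\big).\tag{16}$$

*The trace.* For a settled point, the Laplacian in polar coordinates gives

$$-\operatorname{tr}(P_iH_i)=(d-1)\frac{\theta_i\cdot v_i}{r_i}-\frac{\Delta_S\varphi(x_i)}{r_i^2}.$$

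By $\log(1+z)\le z$, the first terms sum to at least $\ell/\gamma-Cnd\|V\|^2$.

By (8) and Lemma 8(b), $|\Delta_S\varphi|\le C\sqrt{d(\mathcal D+d/n)}$ on $B_\rho$. Replace $r_i$ by $r_0$ and add back the unsettled indices. Lemma 8(a) then gives

$$\begin{aligned}-\frac1n\sum_{i\in\mathcal I}\frac{\Delta_S\varphi(x_i)}{r_i^2}&\ge\frac{\mathcal D-\kappa d/n}{r_0^2}-C(Z+p+p')\sqrt{d(\mathcal D+d/n)}\\&\ge\frac{\mathcal D}{3}-Cd\Big(\|V\|^2+\delta^2p+p'+\frac1n\Big).\end{aligned}$$

The second line uses Young's inequality, (15), and $p+p'\le\delta^2$.

A waiting point has $-\operatorname{tr}H_i\ge cd$, and a moving point has $-\operatorname{tr}H_i\ge-Ld$. Also $|\operatorname{tr}(\Pi\mathcal B)|\le Ld$. For small $\delta$ we conclude that

$$-\operatorname{tr}(\Pi\mathcal H)\ge\frac\ell\gamma+\frac{n\mathcal D}3+cndp-Cnd\Big(\|V\|^2+p'+\frac1n\Big).\tag{17}$$

*The Frobenius norms.* We have $\nabla\partial_\iota\varphi(x_i)=H_iO_\iota x_i-O_\iota^\top v_i$. By (8) and Lemma 8(b), $\|H_iP_i\|_F^2\le C(\mathcal D+d/n+d|v_i|^2)$ for $i\in\mathcal I$. Hence

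$$\|\Pi\mathcal H\Pi\|_F^2\le Cn\mathcal D+Cnd\big(\|V\|^2+p+p'+1/n\big).$$

The Hessian of a radial function has $\theta$ as an eigenvector. By (9), $P_iH_i\theta_i=P_i\nabla^2\psi(x_i)\theta_i$, so Lemma 8(b) gives

$$F^2\le Cn\big(\mathcal D/d+d/n+\|V\|^2\big).$$

For small $\gamma$ and large $d/M$, these two error terms use at most half of the gain $n\mathcal D/3+cndp$ in (17). The remaining half yields the claim, by (15) and (16). ∎

### Step IV. The volume estimate

**Lemma 12.** *For every $T$,*

$$\int_{\mathcal K}\exp\Big(c\,nd\,\gamma\sum_{k<T}e(G^kX)\Big)\,dX\le e^{C_hd(n+\gamma T)}\,\mathrm{vol}(B_1)^n.$$

*Proof.* Restrict to the Borel subset of $\mathcal K$ with a given schedule. Define

$$\Psi(X)_i=\begin{cases}\big(\tfrac12|x_i^{(k_i^*)}|^2,\ \theta_i^{(T)}\big)\in(0,1)\times\mathbb S^{d-1}&\text{if }k_i^*\le T,\\[2pt] x_i^{(T)}\in B_\rho&\text{otherwise.}\end{cases}$$

This map is $C^1$ near the subset. Its target has dimension $nd$ and volume at most $\rho^{nd}\mathrm{vol}(B_1)^n$.

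*Injectivity.* Suppose $\Psi(X)=\Psi(X')$. Then $q_i=0$ at the step when point $i$ settles. Thus $a=0$ at step zero, and enlarging $\mathcal I$ never changes $a$. By (10), $a\le b/200$ at step $T$.

At that step the settled points have equal directions and the other points coincide, so $a\ge b/2$. Hence $b=0$. Since $G$ is injective, $X=X'$.

*Factorization of the Jacobian.* Let $J_k$ be the derivative of $G$ at $X^{(k)}$. Starting from $\mathcal T_0^-=\mathbb R^{nd}$, define

$$\mathcal T_k=\{\xi\in\mathcal T_k^-:\ x_i^{(k)}\cdot\xi_i=0\text{ whenever }k_i^*=k\},\qquad\mathcal T_{k+1}^-=J_k\mathcal T_k.$$

By (10) and induction, all vectors of $\mathcal T_k$ satisfy $a\le b/200$. The same holds for $\mathcal T_k^-$, relative to the points settled before step $k$.

The codimension of each space is at most the corresponding number of settled points. The cone condition therefore shows that the corresponding projection $\Pi$ maps it bijectively onto the range of $\Pi$, with inverse of norm at most $2$. Consequently, the following maps are onto and have singular values at least $1/4$:

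- the map $\xi\mapsto(x_i^{(k)}\cdot\xi_i)_{k_i^*=k}$ on $\mathcal T_k^-$, for each $k\le T$;
- the derivative of the final directions and unsettled positions, on $\mathcal T_T$.

These maps have $nd$ singular values in total. For a linear map $(f,g)$ between spaces of equal dimension,

$$|\det(f,g)|=\det(ff^\top)^{1/2}\,\big|\det(g|_{\ker f})\big|.$$

Applying this at each step gives

$$|\det D\Psi|\ge4^{-nd}\prod_{k<T}\mathrm{Jac}(J_k|_{\mathcal T_k}),\tag{18}$$

where $\mathrm{Jac}$ is the expansion factor of Euclidean volume.

*The tilt of $\mathcal T_k$.* Let $\mathcal A\xi=(x_i\cdot\xi_i)_{i\in\mathcal I}$. Let $S_k$ be the Hilbert–Schmidt norm of $\mathcal A$ on $\mathcal T_k$, when $\mathcal T_k$ carries the weighted norm $b$. Then $S_0=0$. Define $\mathcal A^+$ in the same way at $G(X)$, with the same set $\mathcal I$.

We split $\mathcal A^+J=\mathcal A^+JQ+\mathcal A^+J\Pi$. Applying (11) to $Q\xi$ gives

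$$\|\mathcal A^+JQ\xi\|\le(1-\alpha\gamma/2)\|\mathcal A\xi\|.$$

For $\xi=\Pi\xi$ we have

$$(\mathcal A^+J\xi)_i=-\gamma\,x_i\cdot(\mathcal H\xi)_i+\gamma\,v_i\cdot(J\xi)_i,$$

so $\|\mathcal A^+J\Pi\|_F\le C\gamma F$. By (10), the inverse of $J$ on $J\mathcal T_k$ has weighted norm at most $(1-\alpha\gamma/60)^{-1}$. Passing from $\mathcal T_{k+1}^-$ to $\mathcal T_{k+1}$ restricts the domain and adds only zero components. Therefore

$$S_{k+1}\le\frac{(1-\alpha\gamma/2)S_k+C\chi_*^{-1}\gamma F_k}{1-\alpha\gamma/60}\le(1-\alpha\gamma/3)S_k+C_h\gamma F_k.$$

Young's convolution inequality yields

$$\sum_{k<T}S_k^2\le C_h\sum_{k<T}F_k^2.\tag{19}$$

*Expansion along $\mathcal T_k$.* Let $\Pi_{\mathcal T}$ be the Euclidean orthogonal projection onto $\mathcal T_k$. It has the same rank as $\Pi$. Put $\Xi=\Pi_{\mathcal T}-\Pi$ and $z=\|Q\Pi_{\mathcal T}\|_F$. Since the weights are at most one, $z\le2S_k$.

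The blocks $Q\Xi Q$ and $-\Pi\Xi\Pi$ are positive semidefinite, and each has trace $z^2$. Moreover, $\|Q\Xi\Pi\|_F\le z$ and $\|\Xi\|_F^2=2z^2$. Hence

$$|\operatorname{tr}(\Xi\mathcal H)|\le C(S_k^2+F_k^2),\qquad\|\Pi_{\mathcal T}\mathcal H\Pi_{\mathcal T}\|_F\le\|\Pi\mathcal H\Pi\|_F+CS_k.$$

Orthogonal projection does not increase volume, so $\mathrm{Jac}(J_k|_{\mathcal T_k})\ge\det(\Pi_{\mathcal T}J_k|_{\mathcal T_k})$. By (4),

$$\log\mathrm{Jac}(J_k|_{\mathcal T_k})\ge-\gamma\operatorname{tr}(\Pi\mathcal H)-2\gamma^2\|\Pi\mathcal H\Pi\|_F^2-C\gamma(S_k^2+F_k^2).$$

*Summation.* Sum over $k<T$, use (19), and apply Lemma 11 with $M=C_h$. The terms $\ell_k$ telescope, and their sum is at least $-nd$ because settled points stay in the shell. By (3) and the definition of the schedule,

$$\gamma\sum_k\|V_k\|^2\le C,\qquad\gamma\sum_kp_k'\le2\gamma N\le C_h,\qquad n\sum_kp_k\ge\sum_i(k_i^*-3N).$$

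With (18), we obtain

$$\log|\det D\Psi|\ge c\,nd\,\gamma\sum_{k<T}e(G^kX)+cd\gamma\sum_ik_i^*-C_hd(n+\gamma T).$$

Since $\Psi$ is injective, $\int|\det D\Psi|$ is at most the volume of its target. This proves the claimed bound for one schedule, with an extra factor $\exp(-cd\gamma\sum_ik_i^*)$.

Each $k_i^*$ is a multiple of $N$, and $\gamma N\ge1$. The extra factors therefore sum, over all schedules, to at most $(1-e^{-cd})^{-n}\le2^n$. ∎

### Step V. Conclusion

Take $T=\lceil n\Lambda/\gamma\rceil$. By Lemma 12 and Markov's inequality, the set of $X\in\mathcal K$ with

$$\gamma\sum_{k<T}e(G^kX)>M\Lambda$$

has volume at most $e^{(C_h-cM)nd\Lambda}\mathrm{vol}(B_1)^n$. By (3), taking its preimage under $G^{k_1}$ multiplies the volume by at most $e^{C_\delta nd\Lambda}$. Choose $M=M(W)$ so that the preimage has volume at most $e^{-4nd\Lambda}\mathrm{vol}(B_1)^n$.

The possible means $\bar x\in B_{e^\Lambda}$ are covered by at most $(3e^\Lambda\sqrt n)^d\le e^{2nd\Lambda}$ balls of radius $n^{-1/2}$. The dynamics commutes with translations, so we may apply the preceding bound with the origin at the center of each ball. Let $\mathcal N$ be the union of the resulting preimages and $\mathcal N_1$. Then

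$$\mathrm{vol}(\mathcal N)\le2e^{-2nd\Lambda}\mathrm{vol}(B_1)^n\le\mathrm{vol}(B_{e^{-\Lambda}})^n.$$

Outside $\mathcal N$, Lemma 9 places $X^{(k_1)}$ in $\mathcal K$ for one of these origins. Since $e$ is nonnegative and nonincreasing, for $k\ge2k_1$ we get

$$e(X^{(k)})\le\frac{M\Lambda}{\gamma\min\{k-k_1,T\}}\le\frac{2M\Lambda}{\gamma k}+\frac Mn.\qquad∎$$

## C Proof of Theorem 4

We have $w\ge w(1)$, and $\inf E\le E(\sigma_1)\le w(1)+C/d$. The diagonal pairs give $E(\mu_X)\ge w(1)+(w(0)-w(1))/n$. This proves (a).

For (b), the Gram matrix of $X^{(k)}$ is a continuous function of the initial Gram matrix, and this function does not depend on $d$. As $d\to\infty$, the initial Gram matrix converges in probability to that of a symmetric configuration. In that configuration the perturbations have length $\tau$ and are orthogonal to each other and to the $m$ given vectors. It suffices to treat this limit.

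By symmetry, at each step $|x_i-x_j|^2/2$ takes one value $u_1$ for distinct points in the same cluster, and one value $u_2$ across clusters. Let $z_i$ be the mean of the cluster containing $x_i$. One step of (1) multiplies

$$z_i-\bar x\ \text{ by }\ 1-\gamma w'(u_2),\qquad x_i-z_i\ \text{ by }\ 1-\gamma w'(u_2)-\frac\gamma m\big(w'(u_1)-w'(u_2)\big).$$

The ratio of the second factor to the first is at most $1+4L\gamma/m$. Initially $|x_i-z_i|\le\tau$ and $|z_i-\bar x|\ge1/2$. By (5), $|z_i-\bar x|\le C$ at all steps.

Hence $|x_i-z_i|\le C\tau e^{4L\gamma k/m}$ at step $k$. This is at most $C\sqrt\tau\le1/2$ when $\gamma k\le m\log(1/\tau)/(8L)$ and $\tau$ is small. A fraction $1/m$ of all pairs then has $u\le1/2$, so

$$E(\mu_{X^{(k)}})\ge w(1)+\frac{w(1/2)-w(1)}m .$$

Since $\inf E\to w(1)$ as $d\to\infty$, (b) follows. ∎

## D Proof of Theorem 5

Let $B$ be the ball $B_{e^\Lambda}$ of the statement, and then move the origin to $\bar x$. By Lemmas 6 and 9, for $j\ge k_1$ the configuration $X^{(j)}$ is spread and $\Phi_j(B)\subset B_\rho$.

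*Step I. Points that miss the shell.* For $k_2>k_1+N$, let $B'$ be the set of $x\in B$ such that $\Phi_{k_2}(x)$ lies in the shell. By Lemma 7(b), the orbit of any point of $B\setminus B'$ stays in the core from step $k_1$ to step $k_2-N$.

In the core, each step multiplies distances by at least $1+c\gamma$. Also, $\Phi_{k_1}^{-1}$ is $e^{2L\gamma k_1}$-Lipschitz. We can therefore choose $k_2$, with $\gamma k_2$ bounded in terms of $W,\Lambda,\eta$, so that $B\setminus B'$ has diameter at most $\eta/4$. Its image under $f$ lies in a disc $U_0$ of area at most $\eta/2$.

*Step II. Long runs.* Suppose $\gamma(k-k_2)\ge(6/\alpha)\log d$. Take two distinct points of $B'$ whose images at step $k$ lie on the same ray. They satisfy $a>b/200$ at step $k$. By (10), they satisfy it at every step from $k_2$ to $k$.

By (11), their radii at step $k$ differ by at most $2d^{-3}$. Conditioning on $\theta$ and using the bound on the density of $r$, we get $\mathbb P(Y\in B')\le2/d$. Thus $U=U_0$ works for large $d$.

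*Step III. Short runs.* Suppose $\gamma(k-k_2)<(6/\alpha)\log d$, and put $k'=\min\{k,k_2\}$. There is $M=M(W,\Lambda,\eta)\ge1$ such that $\Phi_{k'}^{-1}$ is $M$-Lipschitz and $\Phi_{k'}(B)\subset B_M$.

For a small $\zeta>0$, split $B'$ into at most $1+400M^2/\zeta$ classes, on each of which $|\Phi_{k'}|$ varies by at most $\zeta/(400M)$. We claim that two points $x,x'$ of one class with $|x-x'|\ge\zeta$ have directions at step $k$ satisfying

$$|\theta-\theta'|\ge\frac{\zeta}{2M^2}\,d^{-1/8}.\tag{20}$$

At step $k'$ their distance is $b\ge\zeta/M$, and their radii differ by at most $b/400$. If $k\le k_2$, this gives $|\theta-\theta'|\ge b/(2M)$.

If $k>k_2$, the pair satisfies $a\le b/200$ at step $k_2$. By (10), it still does at step $k$, and its distance there is at least

$$(1-\alpha\gamma/60)^{k-k_2}\,\zeta/M\ge d^{-1/8}\zeta/M.$$

For a pair in the shell with $a\le b/200$, we have $|\theta-\theta'|\ge b/2$. This proves (20).

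Tile the plane by half-open squares of side $\zeta$. For each class and each square, consider the points of the class that $f$ maps into the square. Call the square *heavy* for that class if the directions of these points at step $k$ have uniform measure at least $1/d$.

By Lévy's concentration inequality, two subsets of $\mathbb S^{d-1}$ of measure at least $1/d$ are within distance $C\sqrt{(\log d)/d}$. For large $d$, this is less than the right side of (20). Any two heavy squares of one class therefore contain points at distance less than $\zeta$. So each class has at most nine heavy squares.

Let $U$ be the union of $U_0$ and all heavy squares. Its area is at most $\eta/2+9\zeta^2(1+400M^2/\zeta)$, which is at most $\eta$ for a suitable $\zeta=\zeta(W,\Lambda,\eta)$.

Each remaining class–square pair receives $Y$ with probability at most $1/d$. The number of such pairs whose square meets $f(B)$ is bounded in terms of $W,\Lambda,\eta$. Their total probability is thus at most $\eta$ for $d\ge d_1$. ∎

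## E Proof of Proposition 1

For $R\in[1/2,2]$, the radial derivative of $\varphi_{\sigma_R}$ at radius $R$ equals

$$R\int w'\big(R^2(1-\theta_1)\big)(1-\theta_1)\,d\sigma_1(\theta)=R\,w'(R^2)+O(d^{-1/2}).$$

It therefore vanishes for some $R=1+O(d^{-1/2})$. For large $d$, this $\sigma_R$ is spread. By Lemma 7(c), $\varphi_{\sigma_R}$ attains its global minimum on the sphere of radius $R$.

For centered $\mu$, identity (7) now gives

$$E(\mu)-E(\sigma_R)\ge\|\hat\mu-\hat\sigma_R\|_\pi^2=\mathrm{MMD}^2(\mu,\sigma_R).$$

The measure $\pi$ has full support, and characteristic functions are continuous. The right side therefore vanishes only when $\mu=\sigma_R$. ∎
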